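# SHARED-FACTOR SHIFT WITHOUT IDENTIFICATION: HOW MANY PAST WINDOWS A SLOW TASK NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When tasks share $k$ factors and each time window rescales them, the early labels of fast tasks can reveal how a slow task has shifted. This needs the factors, and recovering them is fragile. How much history does adaptation itself require? We answer this when the base, factors, readouts and law of the gains are all unknown, and the past windows carry arbitrary errors of spectral norm $\varepsilon$. For well-conditioned factors and readouts, and independent windows with a common law, the minimax number of windows for excess error $\delta$ is

$$\delta^{-2}\,\log k\;\cdot\;k^{\Theta(\varepsilon/\delta)},$$

up to constants and one factor $\log(1/\delta)$ in the exponent. No eigengap is assumed, and the factors need not be identifiable. A convex program attains the bound. It also comes within $\delta$ of not adapting, whatever the fast tasks read. Mixing past windows and fitting a surrogate index need order $k$ windows even on exact data. The proof rests on a new operator-norm inequality: a matrix that nearly commutes with a few sampled diagonal matrices nearly commutes with the next one.

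## 1 INTRODUCTION

A shop knows today's clicks long before it knows today's purchases. If a campaign starts today, the purchase model can be corrected only from the clicks. Anonymous (2026), the *source paper*, gave this problem a model. Time runs in *windows*, the tasks read $k$ shared factors through fixed *readouts*, and each window applies a *gain* to each factor. They showed that the early labels determine a slow task's shift exactly when the task is *covered*, meaning that the fast tasks read all of its factors. They also derived the best safe update for the remaining case.

These guarantees hold once the base, factors and readouts are given. A deployment must learn all three from past windows. Windows are scarce, since more traffic gives more labels per week but no more weeks. They are also imperfect, since readouts drift and no factor model is exact.

We therefore ask how many past windows adaptation needs, and how much error in them it can bear. For a fixed accuracy the answer is $\log k\cdot k^{\Theta(\varepsilon)}$. Logarithmically many windows suffice if and only if the error is $\varepsilon=O(1/\log k)$. Beyond that level, the error enters the exponent.

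The method never recovers a factor. A surrogate index predicts a slow task's change as a weighted sum of the fast tasks' changes. We let the weights be operators on functions of the input. The correct operators commute with every window's shift, and each matured window tests this on all of its tasks at once.

Our contributions are:

- **The upper bound.** A convex program competes with an oracle that knows the factors, with no eigengap and no knowledge of coverage (Theorem 1).
- **The lower bound.** No estimator can use fewer windows, up to constants and a factor $\log(1/\delta)$ in the exponent (Theorem 2).
- **The inequality.** Approximate commutation generalizes from a sample in operator norm, with a loss logarithmic in the dimension (Theorem 3).

## 2 SLOW TASKS WHEN THE FACTORS ARE UNKNOWN

There are two standard ways to use the past, and each has a cost polynomial in $k$.

The first is to **combine what has been observed**. Synthetic control mixes past windows, and a surrogate index mixes the current fast tasks. Fine-tuning the last shared layer is such an index (Anonymous, 2026, Proposition 1). Each window adds only a few vectors to the span these methods search, while a new shift has $k$ directions. They can therefore need order $k$ windows without any noise (Proposition 1 below).

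The second is to **identify the factors first**. Theorem 2 of the source paper does this from two windows and a known base, and then allows any new gains. It needs errors of at most the order of $h$, the smallest gap between two factors' gain ratios. For bounded ratios $h=O(1/k)$, and $h=0$ if two factors move together. More labels reduce sampling error, but they do not reduce drift.

A method that avoids both costs must predict outside the observed span while leaving the factors unresolved.

## 3 FROM PAST WINDOWS TO A SLOW TASK'S UPDATE

### 3.1 MODEL AND PROBLEM

**Setting.** Write each task's mean function in an orthonormal basis of $p$ functions of the input. A window is then a $p\times T$ *slice* with one column per task, and Euclidean distance is root-mean-square prediction error. The fast tasks form a set $D$, the slow task is $t^\circ\notin D$, and $u_t$ is the coordinate vector of task $t$. Matrix norms are spectral unless marked, $\odot$ is the entrywise product, and $^+$ is the pseudo-inverse.

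**Model.** For $k\ge2$, the observed past slices are

$$Y_e=Y^0+\Phi\operatorname{diag}(\theta_e)W^\top+E_e,\qquad e=1,\dots,m. \tag{1}$$

The base $Y^0$ is arbitrary and includes the mean gains. The columns of $\Phi\in\mathbb R^{p\times k}$ are the factors, and row $t$ of $W\in\mathbb R^{T\times k}$ is the readout $w_t$. In the current window, task $t$ has the column

$$y_t=Y^0u_t+\Phi\operatorname{diag}(\theta_\star)w_t+\xi_t .$$

The learner sees the past slices and $y_d$ for $d\in D$, and predicts $y_{t^\circ}$.

**The assumptions.** Fix $\kappa\ge1$.

- **(A1)** $\Phi$ and $W$ each have $k$ singular values in $[1/\kappa,1]$.
- **(A2)** The changes $\theta_1,\dots,\theta_m,\theta_\star$ are independent draws from a law $P$ with $\mathbb E\theta_j=0$, $\mathbb E\theta_j^2=1$ and $|\theta_j|\le\kappa$ for each coordinate $j$.
- **(A3)** Almost surely $m^{-1}\sum_e\|E_e\|^2\le\varepsilon^2$. Also $\mathbb E\|\xi_t\|^2\le\varepsilon_\star^2$ for $t\in D\cup\{t^\circ\}$, and $\theta_\star$ is independent of the past changes and errors.

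(A1) implies $T\ge k$, as in the source paper's identification result. The coordinates of $\theta$ may be dependent in any way, and even equal. The errors may depend on all past changes. They can represent label noise, drifting readouts and omitted factors. None of $Y^0,\Phi,W,P$ is known.

**Problem.** The risk of a prediction is $R(\hat y)=(\mathbb E\|\hat y-y_{t^\circ}\|^2)^{1/2}$. We compare it with an oracle that knows the model. The oracle splits each fast task's change into factors and rescales each factor by at most $B\ge1$. Its risk on exact data is

$$\mathrm{OPT}=\min_{c_d\in[-B,B]^k}\Big(\mathbb E\Big\|\Phi\operatorname{diag}(\theta)\Big(w_{t^\circ}-\sum_{d\in D}c_d\odot w_d\Big)\Big\|^2\Big)^{1/2}. \tag{2}$$

Taking $c_d=0$ shows that OPT is at most the model error of not adapting, which serves $Y^0u_{t^\circ}$. Say that factor $j$ is *read with margin $B$* if $|w_{t^\circ j}|\le B\sum_d|w_{dj}|$. If every factor is, then $\mathrm{OPT}=0$. If the factors are orthonormal, and each is either unread by the fast tasks or read with margin $B$, then OPT is the population error of the source paper's projected update.

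### 3.2 HOW MANY WINDOWS SUFFICE

**Theorem 1 (Adaptation without identification).** *There is a constant $C$, depending only on $\kappa$, $B$ and $|D|$, with the following property. Assume (A1)–(A3), and let $0<\delta\le1/3$, $\varepsilon\log(1/\delta)\le\delta/C$ and $\varepsilon_\star\le\delta/C$. If*

$$m\ \ge\ C\,\frac{\log k}{\delta^2}\;k^{\,C\varepsilon\log(1/\delta)/\delta},$$

*then the convex program of Section 4 has $R(\hat y)\le\mathrm{OPT}+\delta$.*

The bound involves neither $p$, nor $T$, nor any separation between the factors. It also makes the update safe, up to $\delta$, with learned readouts. The learner does not have to decide whether the slow task is covered.

### 3.3 WHY FEWER WINDOWS FAIL

**Theorem 2 (Errors enter the exponent).** *Let $k\ge16$, $0<\delta\le1/3$ and $0\le\varepsilon\le\delta$. If*

$$m\ \le\ \frac{\log k}{100\,\delta^2}\;k^{\,\varepsilon/(210\,\delta)},$$

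*then every estimator has $R(\hat y)>\delta$ on some instance of (A1)–(A3) with $p=T=k$, $\kappa=B=|D|=1$, $Y^0=0$, $\varepsilon_\star=0$ and $\mathrm{OPT}=0$.*

On exact data the two theorems match up to constants, at $\delta^{-2}\log k$ windows. For fixed $\delta$ and small enough $\varepsilon$, they give $\log k\cdot k^{\Theta(\varepsilon)}$.

The next result shows that the logarithm needs both a richer predictor and many tasks.

**Proposition 1 (Spans and few tasks).** *Let $\theta$ be uniform on $\{\pm1\}^k$, with no base and no errors. Let $\Phi$ be orthogonal and let $W$ have $T\le k$ orthonormal rows. Let the single fast task and the slow task have readout entries $\pm k^{-1/2}$, so that $\mathrm{OPT}=0$.*

*(i) Every prediction in the span of the current fast column and these two tasks' past columns has $R^2\ge1-4m/k$, even with weights chosen in hindsight.*

*(ii) Every estimator has $R^2\ge1-2Tm/k$ for some $\Phi$.*

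### 3.4 WHY COMMUTING GENERALIZES

Let $P$ and $\hat P$ be two laws on $\mathbb R^k$ with finite second moments. Write $\mathbb E,\hat{\mathbb E}$ for their expectations and $\|\cdot\|_P,\|\cdot\|_{\hat P}$ for their $L^2$ norms. With $A=\operatorname{diag}(\theta)$, define

$$\partial X=XA-AX,\qquad \Gamma(X)=\mathbb E\,(\partial X)^\top\partial X,\qquad L(X)=\|\Gamma(X)\|^{1/2}.$$

Thus $L(X)$ is the largest root-mean-square size of the commutator on a unit vector. Define $\hat\Gamma$ and $\hat L$ likewise under $\hat P$.

**Theorem 3 (Commutation transfers between nearby laws).** *Suppose $\mathbb E\theta_j^2\le4$ and*

$$\big|\,\|\theta_i-\theta_j\|_P-\|\theta_i-\theta_j\|_{\hat P}\big|\le\omega\qquad\text{for all }i,j. \tag{3}$$

*Let $\lambda\ge2$ and $0<\gamma\le1$ satisfy $\lambda^4\omega\le\gamma$. Then every symmetric $k\times k$ matrix $X$ satisfies*

$$L(X)\ \le\ 102\,\gamma\,\|X\|+204\,\log_2(2/\gamma)\Big(1+\frac{\log k}{\log\lambda}\Big)\hat L(X).$$

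For the empirical law of $m$ bounded windows, $\omega$ is of order $\sqrt{\log k/m}$. The inequality is uniform in $X$, so $X$ may be fitted to those windows. Extra windows allow a larger $\lambda$, which lowers the amplification of past errors. This trade produces the exponent in Theorem 1.

In Frobenius norm such a comparison follows from (3) entry by entry. That controls only an average over directions, and passing to one designated task loses $\sqrt k$. The proof removes this loss. It localizes the Frobenius comparison along the spectrum of a maximum-entropy matrix, and the entropy is at most $\log k$ (Appendix A).

## 4 COSI: A SURROGATE INDEX WITH OPERATOR WEIGHTS

COSI (Commuting-Operator Surrogate Index) needs only the bounds $\kappa B$ and $\varepsilon$. It does not use $k$ or $\delta$.

**The program.** Let $\bar Y$ be the mean past slice and $Y'_e=Y_e-\bar Y$. For each $d\in D$, the variables are $K_d\in\mathbb R^{p\times p}$, acting on functions, and $J_d\in\mathbb R^{T\times T}$, acting on tasks. Put $b=u_{t^\circ}-\sum_dJ_du_d$ and solve

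$$\begin{aligned}\text{minimize}\quad&\frac1m\sum_e\|Y'_e\,b\|^2\\ \text{subject to}\quad&\frac1m\sum_e\|K_dY'_e-Y'_eJ_d\|^2\le(4\kappa B\varepsilon)^2,\qquad\|K_d\|,\|J_d\|\le\kappa B\qquad(d\in D).\end{aligned} \tag{4}$$

This is a semidefinite program of polynomial size, and zero is feasible. The constraint says that applying $K_d$ to a window's change has the same effect as remixing its tasks by $J_d$. The vector $b$ is the part of the slow task left unadapted.

**Serving.** Any minimizer gives the prediction

$$\hat y=\bar Yu_{t^\circ}+\sum_{d\in D}K_d\,(y_d-\bar Yu_d). \tag{5}$$

If each $K_d$ is a multiple of the identity, (5) is an ordinary surrogate index.

## 5 RELATED WORK

**Late outcomes and new windows.** The model, the notion of coverage and the comparison with not adapting are from Anonymous (2026). Their Theorem 2 is the closest earlier guarantee. Ours removes its eigengap and known base, at the price of drawing the windows from a common law. Surrogate indices (Athey et al., 2019) and synthetic controls (Abadie et al., 2010; Agarwal et al., 2020) rely on a span condition.

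**Identifying factors.** Pencil methods need separated components (Leurgans et al., 1993; Bhaskara et al., 2014). Decompositions that tolerate spectral-norm error assume orthonormal or otherwise well-spread components (Ma et al., 2016; Schramm & Steurer, 2017). Here the $k$ gain profiles lie in about $\log k$ dimensions and may coincide. He & Kressner (2022, Theorem 8) diagonalize jointly without a gap. Their bound concerns the observed matrices and amplifies Frobenius error by order $k^{3.5}m$. Lee et al. (2026) recover causal representations from logarithmically many interventions, and Gu et al. (2026) recover transferable factors across environments. Both work under conditions that identify the representation.

**Commutation constraints.** Solving linear commutation equations is an established step in block diagonalization (Maehara & Murota, 2011), in decomposition by adjoint algebras (Chandra et al., 2024) and in functional maps (Ovsjanikov et al., 2012). Program (4) borrows that idea. Our contribution is that its solutions generalize to unseen slices at the rate above. Misspecified linear models show a related trade between samples and error amplification, with a loss of order the square root of the dimension (Du et al., 2020; Lattimore et al., 2020).

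**Proof ideas.** The form $\Gamma$ is a carré du champ (Bakry & Émery, 1985). Lemma 1 combines localization of quadratic forms (Cycon et al., 1987) with a weighting akin to region growing (Leighton & Rao, 1999). Matrix exponentials with diagonal multipliers are familiar from semidefinite programming (Arora & Kale, 2007). The dimension count in Theorem 2 is the one Farhi et al. (1999) used for quantum queries.

## 6 CONCLUSION

A slow task can be adapted without identifying the factors it shares with the fast ones. About $\delta^{-2}\log k$ windows suffice while their errors stay below $\delta/(\log k\,\log(1/\delta))$. Errors of constant size force a power of $k$, for every method.

The two exponents differ by a factor $\log(1/\delta)$, which we have not removed. The lower bound uses errors that depend on the past gains, and independent noise may be easier. The upper bound needs at least as many tasks as factors. With fewer tasks, Proposition 1 gives a lower bound of order $k/T$, and a matching method is open.

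## A WHY DOES COMMUTING WITH THE PAST CARRY OVER?

This appendix proves Theorem 3 of Section 3.4. Throughout, (3) holds, $\lambda\ge2$ and $\ell=\log k/\log\lambda$.

### A.1 IDENTITIES

A *stack* is a column of finitely many $k\times k$ blocks. The operator $\partial$ acts block by block, and $\Gamma,L,\hat\Gamma,\hat L$ keep their definitions. Both $L$ and $\hat L$ are seminorms. For a stack $U$ and a square $Q$,

$$\partial(UQ)=(\partial U)Q+U\partial Q,\qquad\partial(U^\top U)=U^\top\partial U-(\partial U)^\top U.$$

With the Frobenius inner product, put

$$\mathcal E(U,V)=\mathbb E\langle\partial U,\partial V\rangle=\sum_{\text{blocks}}\sum_{i,j}U_{ij}V_{ij}\,\|\theta_i-\theta_j\|_P^2 .$$

If $Q$ is symmetric, then $\partial Q$ is antisymmetric, so $\langle U^\top\partial U,\partial Q\rangle=\frac12\langle\partial(U^\top U),\partial Q\rangle$. Expanding $\partial(UQ)$ therefore gives

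$$\operatorname{tr}Q\,\Gamma(U)=\mathcal E(U,UQ)-\tfrac12\mathcal E(U^\top U,Q). \tag{6}$$

The same holds under $\hat P$, with $\hat{\mathcal E}$ and $\hat\Gamma$.

If diagonal matrices satisfy $\sum_a\Delta_a^2=I$, then Cauchy–Schwarz in each coordinate gives

$$\Big\|\sum_a\Delta_ax_a\Big\|^2\le\sum_a\|x_a\|^2. \tag{7}$$

A *correlation matrix* $S$ is positive semidefinite with unit diagonal. Writing it as a sum of rank-one matrices gives $S\odot X=\sum_a\Delta_aX\Delta_a$ for such a family. By (7), $(S\odot X)^\top(S\odot X)\preceq S\odot(X^\top X)$. Since $\partial(S\odot X)=S\odot\partial X$,

$$\Gamma(S\odot X)\preceq S\odot\Gamma(X). \tag{8}$$

In particular, $X\mapsto S\odot X$ increases none of $\|\cdot\|$, $L$ and $\hat L$.

### A.2 COMPARISON UNDER A SLOWLY VARYING WEIGHT

**Lemma 1.** *Let $\tau\ge\lambda^4\omega$. Let $H$ be symmetric with $\hat L(H)\le\tau$, and suppose $\rho=\lambda^H$ has trace one. Then every stack $X$ satisfies*

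$$\big(\operatorname{tr}\rho\,\Gamma(X)\big)^{1/2}\le18\,a,\qquad a=\hat L(X)+\tau\|X\|.$$

*Proof. Outline.* We cut the spectrum of $H$ into unit intervals. On each piece, (6) turns the comparison into one between Frobenius forms, where (3) applies.

*Step 1: Frobenius comparison.* Put $[U]^2=\hat{\mathcal E}(U,U)+\tau^2\|U\|_F^2$. If $r,\hat r$ are the two distances in (3), then

$$|r^2-\hat r^2|\le\omega(2\hat r+\omega)\le2\lambda^{-4}(\hat r^2+\tau^2).$$

By Cauchy–Schwarz,

$$|\mathcal E(U,V)-\hat{\mathcal E}(U,V)|\le2\lambda^{-4}[U]\,[V]. \tag{9}$$

*Step 2: functions of $H$.* Let $h_1,\dots,h_k$ be the eigenvalues of $H$. For an integer $n$, let $N_n$ count those in $I_n=(n-2,n+2)$. Suppose $f$ is $\beta$-Lipschitz, bounded by $\beta$ and zero outside $I_n$.

In an eigenbasis of $H$, the matrix $\partial f(H)$ has entries $(f(h_i)-f(h_j))A_{ij}$. These vanish unless $h_i$ or $h_j$ lies in $I_n$. For each $i$, the bound $\hat L(H)\le\tau$ gives $\sum_j(h_i-h_j)^2\,\hat{\mathbb E}A_{ij}^2\le\tau^2$. Hence $\hat{\mathbb E}\|\partial f(H)\|_F^2\le2\beta^2\tau^2N_n$. Also $\|f(H)\|_F^2\le\beta^2N_n$. With the product rules, this gives

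$$[f(H)]\le2\beta\tau\sqrt{N_n},\qquad[Xf(H)]\le2\beta a\sqrt{N_n},\qquad[U^\top U]\le2\|U\|\,[U]. \tag{10}$$

*Step 3: localization.* Define

$$q_n(h)=\lambda^h(1-|h-n|)_+,\qquad\psi_n(h)=\min\{1,(2-|h-n|)_+\},$$

and put $Q_n=q_n(H)$ and $\Psi_n=\psi_n(H)$. Then $\sum_nQ_n=\rho$ and $\Psi_nQ_n^{1/2}=Q_n^{1/2}$. Step 2 applies to $\psi_n$ with $\beta=1$. It applies to $q_n$ with $\beta=\lambda^{n+2}$, because $1+\log\lambda\le\lambda$.

Apply (6), (9) and (10) to $U=X\Psi_n$, for which $UQ_n=XQ_n$:

$$\big|\operatorname{tr}Q_n(\Gamma-\hat\Gamma)(X\Psi_n)\big|\le2\lambda^{-4}\big(4a^2+4a\tau\|X\|\big)\lambda^{n+2}N_n\le16a^2\lambda^{n-2}N_n.$$

Each $h_i$ lies in at most four intervals $I_n$, and for these $\lambda^{n-2}\le\lambda^{h_i}$. The errors therefore sum to at most $64a^2\operatorname{tr}\rho=64a^2$.

*Step 4: removing the cutoffs.* The product rule gives

$$\partial(X\Psi_n)\,Q_n^{1/2}=(\partial X)\,Q_n^{1/2}+X(\partial\Psi_n)\,Q_n^{1/2}. \tag{11}$$

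Since $\psi_n$ is 1-Lipschitz,

$$\sum_n\hat{\mathbb E}\|(\partial\Psi_n)Q_n^{1/2}\|_F^2\le\sum_n\sum_iq_n(h_i)\sum_j(h_i-h_j)^2\,\hat{\mathbb E}A_{ij}^2\le\tau^2.$$

The triangle inequality in (11) now gives $\sum_n\operatorname{tr}Q_n\hat\Gamma(X\Psi_n)\le a^2$. By Step 3,

$$\sum_n\operatorname{tr}Q_n\Gamma(X\Psi_n)\le65a^2\le(9a)^2.$$

For $X=I$ we have $a=\tau$, so $\sum_n\operatorname{tr}Q_n\Gamma(\Psi_n)\le(9\tau)^2$. Finally, solve (11) for $(\partial X)Q_n^{1/2}$ and take norms under $P$. This gives $(\operatorname{tr}\rho\,\Gamma(X))^{1/2}\le9a+9\tau\|X\|\le18a$. ∎

### A.3 ONE SMOOTHING MATRIX FOR ALL DIRECTIONS

**Lemma 2.** *For every positive $\tau\ge\lambda^4\omega$ there is a correlation matrix $S$ such that every symmetric $X$ satisfies*

$$\|X-S\odot X\|\le\frac{2\ell}{\tau}\hat L(X),\qquad L(S\odot X)\le51\max\{\hat L(X),\tau\|X\|\}.$$

*Proof. Outline.* Both claims follow from bounds on affine functions of $S$. By minimax it suffices to bound one mixture of them, and a maximum-entropy matrix does so.

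*Step 1: tests.* For unit vectors $w$, consider two families of functions of $S$:

- $(\tau/\ell)\,w^\top(G-S\odot G)w$, with $G$ symmetric and $\hat L(G)\le1$;
- $36^{-2}\,w^\top(S\odot\Gamma(X))w$, with $X$ symmetric, $\hat L(X)\le1$ and $\tau\|X\|\le1$.

We find an $S$ at which every test is at most 2. The first claim then follows by homogeneity, using $\pm G$. The second follows from (8) and $36\sqrt2\le51$.

Correlation matrices form a compact convex set. By the minimax theorem (Sion, 1958), it suffices to show that each finite convex combination of tests has minimum at most 2.

*Step 2: merging a mixture.* Let the tests have weights $\pi_a$ and vectors $w^{(a)}$. Define a nonnegative unit vector $w$ by $w_j^2=\sum_a\pi_a(w_j^{(a)})^2$. We may assume all $w_j>0$: add a test with $G=0$ and a vector of full support, and let its weight tend to zero.

Put $\Delta_a=\operatorname{diag}(\sqrt{\pi_a}\,w^{(a)}_j/w_j)$, so that $\sum_a\Delta_a^2=I$. Let $G=\sum_a\Delta_aG_a\Delta_a$ over the tests of the first family. Let $X$ stack the blocks $X_a\Delta_a$ over those of the second. Diagonal matrices commute with $A$. Thus (7) gives $\hat L(G)\le1$, and directly $\hat L(X)\le1$ and $\tau\|X\|\le1$. With $\rho=S\odot ww^\top$, the mixture equals

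$$\frac\tau\ell\big(w^\top Gw-\operatorname{tr}\rho G\big)+36^{-2}\operatorname{tr}\rho\,\Gamma(X). \tag{12}$$

Every positive semidefinite $\rho$ with diagonal $(w_j^2)$ arises from some correlation matrix $S$.

*Step 3: choosing $\rho$.* Minimize over $x\in\mathbb R^k$ the function

$$\frac{\operatorname{tr}\lambda^{\tau G+\operatorname{diag}(x)}}{\log\lambda}-\sum_jw_j^2x_j .$$

It is coercive, since $\operatorname{tr}\lambda^M\ge\sum_j\lambda^{M_{jj}}$ for symmetric $M$ by Jensen's inequality. At a minimizer put $H=\tau G+\operatorname{diag}(x)$ and $\rho=\lambda^H$. The gradient vanishes, so $\rho_{jj}=w_j^2$ and $\operatorname{tr}\rho=1$.

The diagonal term commutes with $A$, so $\hat L(H)\le\tau$. Lemma 1, with $a\le2$, bounds the second term of (12) by 1.

The matrices $\rho$ and $ww^\top$ have the same diagonal, so

$$\tau(w^\top Gw-\operatorname{tr}\rho G)=w^\top Hw-\operatorname{tr}\rho H.$$

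Here $H\preceq0$ because $\rho\preceq I$. Also $-\operatorname{tr}\rho H$ is the entropy of the eigenvalues of $\rho$ in base $\lambda$, which is at most $\ell$. So the first term of (12) is at most 1. ∎

### A.4 PROOF OF THEOREM 3

Let $N=\lfloor\log_2(1/\gamma)\rfloor$. For $0\le n\le N$, take $S_n$ from Lemma 2 with $\tau_n=2^{-n}\ge\gamma$. Put $X_n=X-S_n\odot X$. Then $\|X_n\|\le2^{n+1}\ell\,\hat L(X)$ and $\hat L(X_n)\le2\hat L(X)$. Telescoping gives

$$X=X_0+\sum_{n=1}^N S_0\odot\cdots\odot S_{n-1}\odot X_n+S_0\odot\cdots\odot S_N\odot X.$$

Since $\mathbb EA^2\preceq4I$, the first term has $L(X_0)\le4\|X_0\|\le8\ell\,\hat L(X)$. In every other term, dropping all correlation matrices but the last cannot decrease $L$. Lemma 2 then gives

$$L(S_{n-1}\odot X_n)\le51\max\{2,4\ell\}\,\hat L(X),\qquad L(S_N\odot X)\le51\big(\hat L(X)+2\gamma\|X\|\big).$$

The sum is at most $102\gamma\|X\|+204(N+1)(1+\ell)\hat L(X)$. ∎

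## B WHY DOES THE PROGRAM MATCH THE ORACLE?

This appendix proves Theorem 1. Constants in $C$ and $O(\cdot)$ depend only on $\kappa,B,|D|$. Let $\hat P$ be the empirical law of the past changes, $\bar\theta$ their mean, and $A_e=\operatorname{diag}(\theta_e)$. Define

$$\omega=\max\Big\{\|\bar\theta\|_\infty,\ \max_{i,j,\pm}\big|\|\theta_i\pm\theta_j\|_P-\|\theta_i\pm\theta_j\|_{\hat P}\big|\Big\},$$

where $i,j$ range over coordinates. Let $M=\mathbb E\,A\Phi^\top\Phi A$, let $\hat M$ be its empirical version, and write $\|z\|_M^2=z^\top Mz$.

**Lemma 3 (Sampling).** *(i) $\mathbb E\omega^2\le C\log k/m$. (ii) Every random vector $z$ with $\|z\|\le r$ satisfies*

$$(\mathbb E\|z\|_M^2)^{1/2}\le(\mathbb E\|z\|_{\hat M}^2)^{1/2}+\kappa r\sqrt{(1+\log k)/m}.$$

*Proof.* (i) Let $\zeta=\theta_i\pm\theta_j$ and $s=2\kappa\sqrt{x/m}$. Bernstein's inequality for $\zeta^2$ gives

$$\big|\|\zeta\|_{\hat P}^2-\|\zeta\|_P^2\big|\le\sqrt2\,s\|\zeta\|_P+s^2$$

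with probability at least $1-2e^{-x}$. Treating $\|\zeta\|_P\ge s$ and $\|\zeta\|_P<s$ separately gives $|\|\zeta\|_{\hat P}-\|\zeta\|_P|\le3s$. Hoeffding's inequality handles $\bar\theta$. Take a union bound and integrate the tail.

(ii) We use $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$, valid for fixed symmetric $H$ and random symmetric $X$ (Tropp, 2012, Corollary 3.3). The matrix $N_e=A_e\Phi^\top\Phi A_e/\kappa^2$ lies between $0$ and $I$. So for $s>0$,

$$\log\mathbb Ee^{-sN_e}\preceq-(1-e^{-s})\,\mathbb EN_e\preceq-\frac s{1+s}\,\mathbb EN_e.$$

Applying the trace inequality once per window gives

$$\mathbb E\operatorname{tr}\exp\Big\{\frac{ms}{\kappa^2}\Big(\frac M{1+s}-\hat M\Big)\Big\}\le k.$$

Hence the positive part of the top eigenvalue of $M/(1+s)-\hat M$ has mean at most $\kappa^2(1+\log k)/(ms)$. It follows that

$$\mathbb E\|z\|_M^2\le(1+s)\,\mathbb E\|z\|_{\hat M}^2+(1+1/s)\,\kappa^2r^2(1+\log k)/m.$$

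Take the infimum over $s$. ∎

For $e\in\{1,\dots,m,\star\}$, let $A'_e=\operatorname{diag}(\theta_e-\bar\theta)$. Then $Y'_e=\Phi A'_eW^\top+E_e-\bar E$, where $\bar E$ is the mean past error. We have $\|\bar E\|\le\varepsilon$, and $\|E_e-\bar E\|$ has root mean square (RMS) at most $2\varepsilon$ over the past windows.

**Lemma 4 (Every feasible pair generalizes).** *Fix the past. Let $(K,J)$ satisfy the constraints of (4), and put $Z_e=K\Phi A'_eW^\top-\Phi A'_eW^\top J$. For every unit vector $u$, every $\lambda\ge2$ and every $0<\gamma\le1$,*

$$(\mathbb E_{\theta_\star}\|Z_\star u\|^2)^{1/2}\le C\Big[\gamma+\lambda^4\omega+\varepsilon\log(2/\gamma)\Big(1+\frac{\log k}{\log\lambda}\Big)\Big].$$

*Proof. Outline.* In factor coordinates the constraint reads $UA\approx AV$. We show that it implies $VA\approx AU$. The two relations together form a commutator, to which Theorem 3 applies.

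Since $\|Z_\star\|\le C$, we may assume that $\lambda^4\omega$ is below any fixed constant. By the constraint, $\|Z_e\|$ has RMS $O(\varepsilon)$ over the past.

*Step 1: standardization.* Let $\sigma_j=\|\theta_j-\bar\theta_j\|_{\hat P}$, so that $|\sigma_j-1|\le2\omega$. Put

$$\tilde\theta_j=(\theta_j-\bar\theta_j)/\sigma_j,\qquad\tilde A=\operatorname{diag}(\tilde\theta),\qquad\tilde\Phi=\Phi\operatorname{diag}(\sigma).$$

Then $\Phi A'_e=\tilde\Phi\tilde A_e$, $\hat{\mathbb E}\tilde A^2=I$ and $\mathbb E\tilde A^2\preceq4I$. Also $|\tilde\theta_j-\theta_j|\le C\omega$ pointwise. So the laws of $(\tilde\theta,\tilde\theta,-\tilde\theta)\in\mathbb R^{3k}$ under $P$ and $\hat P$ satisfy (3) with $C_1\omega$ in place of $\omega$, for a constant $C_1$.

*Step 2: factor coordinates.* Put $U=\tilde\Phi^+K\tilde\Phi$ and $V=W^\top J(W^\top)^+$, both of norm $O(1)$. Write $K\tilde\Phi=\tilde\Phi U+N$ and $W^\top J=VW^\top+N'$. Then

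$$(I-\tilde\Phi\tilde\Phi^+)Z_e(W^\top)^+=N\tilde A_e,\qquad\tilde\Phi^+Z_e\big(I-(W^\top)^+W^\top\big)=-\tilde A_eN'.$$

Multiply the first by $\tilde A_e$ on the right and the second on the left, and average over the past. This gives $\|N\|,\|N'\|=O(\varepsilon)$. Let

$$R_e=\tilde\Phi^+Z_e(W^\top)^+=U\tilde A_e-\tilde A_eV.$$

Then $\|R_e\|$ has RMS $O(\varepsilon)$ over the past, and $Z_\star=\tilde\Phi R_\star W^\top+O(\varepsilon)$.

*Step 3: the reverse relation.* The matrix $\Sigma=\hat{\mathbb E}\tilde\theta\tilde\theta^\top$ is a correlation matrix. Averaging over the past gives

$$\hat{\mathbb E}\,R_e\tilde A_e=U-\Sigma\odot V,\qquad\hat{\mathbb E}\,\tilde A_eR_e=\Sigma\odot U-V,$$

and both are $O(\varepsilon)$. Therefore

$$R'_e:=V\tilde A_e-\tilde A_eU=(\Sigma\odot U)\tilde A_e-\tilde A_e(\Sigma\odot V)+O(\varepsilon)=\Sigma\odot R_e+O(\varepsilon).$$

So $\|R'_e\|$ also has RMS $O(\varepsilon)$ over the past.

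*Step 4: one commutator.* Take

$$X=\begin{pmatrix}0&(U+V)^\top&(U-V)^\top\\U+V&0&0\\U-V&0&0\end{pmatrix}.$$

Its commutator with $\operatorname{diag}(\tilde A_e,\tilde A_e,-\tilde A_e)$ is antisymmetric and vanishes outside the first block row and column. That column is $(0,\ R_e+R'_e,\ R_e-R'_e)$. Hence $\hat L(X)=O(\varepsilon)$, and $\mathbb E_{\theta_\star}\|R_\star x\|^2\le L(X)^2\|x\|^2$ for every $x$. Apply Theorem 3 in dimension $3k$, with $\max\{\gamma,C_1\lambda^4\omega\}\le1$ in place of $\gamma$, and take $x=W^\top u$. ∎

*Proof of Theorem 1.*

*Step 1: the oracle is feasible.* Let $c_d$ attain (2), and put

$$K_d^*=\Phi\operatorname{diag}(c_d)\Phi^+,\qquad J_d^*=(W^\top)^+\operatorname{diag}(c_d)W^\top.$$

Both have norm at most $\kappa B$, and $K_d^*\Phi A'_eW^\top=\Phi A'_eW^\top J_d^*$. Their residual in (4) is thus at most $2\kappa B\|E_e-\bar E\|$, so they are feasible. Their vector $b^*$ gives

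$$z^*=W^\top b^*=w_{t^\circ}-\sum_dc_d\odot w_d.$$

This vector is not random, so $\mathbb E\|z^*\|_{\hat M}^2=\|z^*\|_M^2=\mathrm{OPT}^2$.

*Step 2: the unadapted part.* Every feasible $b$ has norm $O(1)$. The square root of its objective is $\|W^\top b\|_{\hat M}+O(\omega+\varepsilon)$. So for a minimizer, $z=W^\top b$ satisfies $\|z\|_{\hat M}\le\|z^*\|_{\hat M}+C(\omega+\varepsilon)$. By Lemma 3,

$$(\mathbb E\|z\|_M^2)^{1/2}\le\mathrm{OPT}+C\big(\sqrt{\log k/m}+\varepsilon\big).$$

*Step 3: the risk.* Let $Z_{\star,d}$ be the matrix $Z_\star$ for the pair $(K_d,J_d)$. Since $u_{t^\circ}=b+\sum_dJ_du_d$, equation (5) gives

$$\hat y-y_{t^\circ}=-\Phi A'_\star z+\sum_dZ_{\star,d}u_d+\sum_dK_d(\xi_d-\bar Eu_d)-(\xi_{t^\circ}-\bar Eu_{t^\circ}).$$

Given the past, the first term has $L^2$ norm at most $\|z\|_M+C\omega$. Lemma 4 bounds the second. By Minkowski's inequality and Lemma 3(i), for a constant $C_0\ge1$,

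$$R(\hat y)\le\mathrm{OPT}+C_0\Big[\gamma+\lambda^4\sqrt{\frac{\log k}m}+\varepsilon\log\frac2\gamma+\varepsilon\log\frac2\gamma\cdot\frac{\log k}{\log\lambda}+\varepsilon_\star\Big].$$

*Step 4: parameters.* Take $\gamma=\delta/(5C_0)$ and $\lambda=\max\{2,\,k^{\varepsilon\log(2/\gamma)/\gamma}\}$. The fourth term in the bracket is then at most $\gamma$. For large enough $C$, the hypotheses on $m$, $\varepsilon$ and $\varepsilon_\star$ bound the second, third and fifth terms by $\gamma$ as well. ∎

## C WHAT CAN NO ESTIMATOR AVOID?

This appendix proves the two lower bounds of Section 3.3.

### C.1 PROOF OF THEOREM 2

*Outline.* The fast and slow tasks see two copies of the same gains, joined by an unknown rotation. We turn the second copy by an angle that grows with polynomial degree in the past gains. Each past window changes the degree by at most one, so it barely registers the turn. A new window has a large component of high degree, and that component is reversed.

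*Step 1: the instance.* Let $n=\lfloor k/4\rfloor$ and $q=5\delta^2$. In each window draw $g\in\{\pm1\}^n$. With probability $q$ it is uniform, and otherwise it is $\pm\mathbf 1$ with a fair sign. On $\mathcal H=\mathbb R^n\otimes\mathbb R^2$, put $A(g)=\operatorname{diag}(g)\otimes I_2$. Let $v\in\mathcal H$ be the unit vector with equal positive entries.

For an orthogonal $O$ with $Ov=v$, take the exact slice

$$A(g)\oplus OA(g)O^\top\quad\text{on }\mathcal H\oplus\mathcal H.$$

Choose coordinates in which $(v,0)$ is the fast task and $(0,v)$ is the slow task. Let $x_i$ be the standard basis of $\mathcal H$. The vectors $(x_i,\pm Ox_i)/\sqrt2$ are common orthonormal eigenvectors of all slices. Taking them as the columns of $\Phi=W$ gives model (1).

The fast readouts are $v_i/\sqrt2$ and the slow readouts are $\pm v_i/\sqrt2$, so $\mathrm{OPT}=0$ with $B=1$. Append $k-4n$ orthogonal factors with gain $g_1$, read by neither task. Then (A1) and (A2) hold with $\kappa=1$. The current fast column is $(A(g_\star)v,0)$, and the target is $(0,OA(g_\star)v)$.

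*Step 2: low degrees span little.* Assume first that $\varepsilon>0$, and put $r=\lceil20\delta/\varepsilon\rceil\le21\delta/\varepsilon$. Let $m'$ count the past windows with $g_e\ne\pm\mathbf 1$. By Markov's inequality, the event $\mathcal G=\{m'\le2qm\}$ has probability at least $1/2$.

Let $\mathcal V_l\subseteq\mathbb R^n$ be spanned by the entrywise products of at most $l$ past vectors $g_e$, the empty product being $\mathbf 1$. Put $N=n/2\ge k^{1/5}$ and $s=N^{-1/(2r)}$. On $\mathcal G$, the hypothesis on $m$ gives $sm'\le\frac12\log N$. Since $g_e\odot g_e=\mathbf 1$,

$$\dim\mathcal V_{r-1}\le\sum_{l\le r}\binom{m'}l\le s^{-r}(1+s)^{m'}\le\sqrt N\,e^{sm'}\le n/2.$$

*Step 3: the hidden turn.* For $0\le l<r$, let $\Pi_l$ project onto $\mathcal V_l\cap\mathcal V_{l-1}^\perp$, with $\mathcal V_{-1}=0$. Let $\Pi_r$ project onto $\mathcal V_{r-1}^\perp$. On $\mathcal G$ define the orthogonal matrix

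$$U=\sum_{l=0}^r\Pi_l\otimes\operatorname{Rot}(\pi l/r),$$

where Rot is a plane rotation. Off $\mathcal G$ put $U=I$. In both cases $Uv=v$.

The matrix $\operatorname{diag}(g_e)$ is symmetric and maps $\mathcal V_l$ into $\mathcal V_{l+1}$. It is therefore block tridiagonal for the $\Pi_l$. So $UA(g_e)-A(g_e)U$ is supported on two block diagonals, each of norm at most $\pi/r$. Its norm is at most $2\pi/r$, and it vanishes when $g_e=\pm\mathbf 1$.

For a bit $\beta$, let the errors replace $O$ by $O'=OU^\beta$ in every past slice. They vanish off $\mathcal G$, and on $\mathcal G$

$$\frac1m\sum_e\|E_e\|^2\le2q\,(2\pi/r)^2\le\varepsilon^2.$$

For fixed $O$ and $\beta$ they depend only on the past gains, so (A3) holds.

*Step 4: the bit is invisible.* Draw $O$ from Haar measure on the orthogonal matrices fixing $v$, and draw $\beta$ fairly, independently of each other and of the gains. Given all gains and $\beta$, the matrix $O'$ is still Haar distributed. Hence $\beta$ is independent of $O'$ and the gains, which together determine the data.

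The nonzero block of the target is $O'U^{-\beta}A(g_\star)v$. On $\mathcal G$, the matrix $U$ equals $-I$ on the range of $\Pi_r\otimes I_2$. Also $\mathbb Eg_\star g_\star^\top\succeq qI$. So every estimator has average squared error at least

$$\tfrac14\,\mathbb E\|(U^{-1}-I)A(g_\star)v\|^2\ \ge\ \mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac{\|\Pi_rg_\star\|^2}n\Big]\ \ge\ \frac q4\ >\ \delta^2.$$

Some fixed pair $(O,\beta)$ therefore has risk above $\delta$.

*Step 5: exact data.* For $\varepsilon=0$, let $\mathcal V$ be spanned by all products of past vectors. On $\mathcal G$ we have $m'\le\frac12\log N$, so $\dim\mathcal V\le2^{m'}\le n/2$. There let $U$ be $I$ on $\mathcal V\otimes\mathbb R^2$ and $-I$ on its complement. It commutes with every past $A(g_e)$, so there are no errors. Step 4 applies with the projection onto $\mathcal V^\perp$ in place of $\Pi_r$. ∎

### C.2 PROOF OF PROPOSITION 1

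Put $x=\theta_\star\odot w_d$ and $y=\theta_\star\odot w_{t^\circ}$. These vectors are orthonormal, and each has second moment $I/k$. Let $\Pi$ project onto a subspace $\mathcal V$ determined by the past. For every scalar $a$, Cauchy–Schwarz gives

$$\|(I-\Pi)(y-ax)\|^2\ge(1+a^2)\big(1-\|\Pi x\|^2-\|\Pi y\|^2\big).$$

The left side is also nonnegative, so it is at least $1-\|\Pi x\|^2-\|\Pi y\|^2$. Hence

$$\mathbb E\operatorname{dist}(y,\mathcal V+\mathbb Rx)^2\ge1-2\,\mathbb E\dim\mathcal V/k.$$

For (i), let $\mathcal V$ be spanned by the $2m$ vectors $\theta_e\odot w_d$ and $\theta_e\odot w_{t^\circ}$.

For (ii), let $\mathcal V$ be spanned by all $Tm$ vectors $\theta_e\odot w_t$, and draw $\Phi$ from Haar measure. Given the gains, compose $\Phi$ with the reflection that fixes $\mathcal V+\mathbb Rx$ and negates its complement. This preserves the law of $\Phi$ and all observations. It reverses a component of the target whose norm is $\operatorname{dist}(y,\mathcal V+\mathbb Rx)$. The average squared error of any estimator is therefore at least the mean square of that distance. ∎
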